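# Capacity growth above the linear Shannon law in a nonlinear fiber channel with rectangular pulses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the nonlinear Schrödinger channel with normal dispersion and distributed Gaussian noise. The input is a time-periodic frame of rectangular pulses, and the receiver is not band-limited. With $M$ real symbols per frame and frame energy $P$, the linear channel has capacity $\frac M2\log P+O(1)$. We prove that the nonlinear channel has capacity at least $(\frac{3M-1}{4}-\varepsilon)\log P$ for large $P$. The fiber length and noise density are fixed, with the accumulated noise below a threshold depending on $M$ and $\varepsilon$. The bound is uniform over all noise bandwidths above $P^2$ in dimensionless units. For offset quadrature modulation with $K$ complex symbols, the coefficient of $\log P$ rises from $K$ to at least $\frac32K-1-\varepsilon$. The gain is per transmitted symbol, not per unit of occupied bandwidth. The proof rests on an exact orthogonality relation for the response of the Zakharov–Shabat spectrum to noise.

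## I. Introduction

Suppose that a signal described by $d$ real numbers is sent with energy $P$ through a linear channel with white Gaussian noise of spectral density $\sigma$. The mutual information is then at most [1]

$$C_{\rm lin}=\frac d2\log\Big(1+\frac{2P}{d\sigma}\Big). \tag{1}$$

The coefficient of $\log P$ at large $P$ is called the pre-log. In an optical fiber the Kerr effect mixes the signal with the amplifier noise, and the rates of conventional systems fall at high power [2,3]. Equation (1) is therefore usually regarded as a ceiling for the nonlinear channel.

Terekhov, Reznichenko and Turitsyn [4] posed the comparison in a precise form. Their input has a fixed number of coefficients, the noise occupies a much wider band $W'$, and the receiver collects the broadened signal. For a band-limited Gaussian input and weak nonlinearity, they obtained Shannon's term with a negative correction. This leaves open whether a strong nonlinearity must lose information per input coefficient.

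Known high-power results for energy-conserving models with distributed noise also lie below (1). The nondispersive per-sample channel has half the linear pre-log [5,6]. Half the linear pre-log is also achievable in a continuous-space split-step model [7]. Kramer, Yousefi and Kschischang [8] proved that (1) is an upper bound when $d$ counts all dimensions occupied anywhere in the fiber. They noted that normalization by the input alone is a different question.

The closest earlier gain is an example of Kramer [9, Appendix G], where self-phase modulation converts amplitude keying into frequency keying. That example has neither dispersion nor distributed noise. A larger pre-log also occurs in a perturbative model that does not conserve energy [10].

In this work we prove that a uniform fiber with normal dispersion and distributed noise can exceed the linear pre-log by a factor approaching $3/2$. The result concerns periodic frames of rectangular pulses, a fixed small noise level and a wideband receiver. To our knowledge, a pre-log above the linear one has not previously been proved for the stochastic nonlinear Schrödinger equation (NLSE).

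The physical picture is simple. The edges of a pulse of amplitude $N$ emit weak light at frequency offsets of order $N$. This light crosses the pulse within a distance of order $1/N$. Its cross-phase shift records the pulse intensity before much noise has accumulated. Later noise disturbs different frequencies almost independently, so the receiver can average it out. The amplitude error becomes about $N^{-1/2}$ instead of order one.

To justify this picture we use the conserved spectrum of the NLSE, as in eigenvalue communication [11]; see [12] for a weak-noise calculation of this kind. We combine a local conservation law of the type used in [13] with the interaction virial method [14], which is related to Zamolodchikov's factorization argument [15].

Section II defines the channel and states the theorem. Section III describes the action of noise on the spectrum. Section IV constructs the receiver and bounds the mutual information. One a priori estimate is proved in the Supplementary Materials.

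## II. Nonlinear channel model and the main result

We start from the equation of [4],

$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta ,$$

with $\beta\gamma>0$ and with period $T_0$ in $t$. After rescaling, and complex conjugation if necessary, it becomes

$$d\psi=(i\partial_t^2\psi-2i|\psi|^2\psi)\,dz+\sqrt Q\,dB,\qquad \psi(0)=X, \tag{2}$$

where $t\in\mathbb R/\mathbb Z$ and $0\le z\le L$. The noise is

$$B=\sum_n\chi(n/W')^{1/2}B_n(z)e^{2\pi int}.$$

The $B_n$ are independent complex Brownian motions with $\mathbb E|B_n(z)|^2=z$. The profile $\chi:\mathbb R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Equation (2) is globally well posed in $L^2$ [16]. We put $\sigma=QL$; in physical units this is $\gamma QLT_0/(2\beta)$.

Band-limited noise would leave some frequencies noise-free. To prevent the receiver from using them, we complete the noise to a white floor at the output (compare [9, Sec. IV-B]):

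$$Y_n=\psi_n(L)+\sqrt{\sigma(1-\chi(n/W'))}\;Z_n . \tag{3}$$

Here $\psi_n$ are Fourier coefficients and the $Z_n$ are independent standard complex Gaussians. Without the Kerr term, this is a unitary filter followed by white noise of density $\sigma$.

*The model of the input signal.* The frame is divided into $M\ge2$ equal slots, and $X(t)=X_q$ in slot $q$. A *format* is a real-linear space $\mathcal V\subset\mathbb C^M$ of such waveforms, of dimension $d$. The capacity per frame is

$$C(P,W')=\sup I(X;Y),$$

where the supremum is over distributions on $\{X\in\mathcal V:\|X\|^2\le P\}$ and $\|\cdot\|$ is the $L^2$ norm. The corresponding linear channel obeys (1).

**Theorem.** *Suppose that $\mathcal V$ contains a point whose moduli $|X_1|,\dots,|X_M|$ are nonzero and pairwise distinct. Let $r$ be the rank, at this point, of the map $X\mapsto(|X_q|)_q$ on $\mathcal V$. For every $\varepsilon>0$ there is $\sigma_0=\sigma_0(\mathcal V,\chi,\varepsilon)>0$ with the following property. For any fixed $L,Q>0$ with $QL\le\sigma_0$, for all sufficiently large $P$, and for all $W'\ge P^2$,*

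$$C(P,W')\ \ge\ \Big(\frac{3r-1}{4}-\varepsilon\Big)\log P . \tag{4}$$

Two standard formats satisfy the hypothesis.

* **Amplitude modulation.** Here $\mathcal V=\mathbb R^M$ and $r=d=M$. The coefficient $(3M-1)/4$ exceeds the linear value $M/2$ for every $M\ge2$.
* **Offset quadrature modulation** with $K\ge2$ complex symbols. The two quadratures are shifted by half a symbol, so $M=d=2K$. In terms of the real symbols $x_q$, one has $|X_q|^2=x_q^2+x_{q+1}^2$ cyclically, and $r=2K-1$. The coefficient $\frac32K-1$ exceeds the linear value $K$ for $K\ge3$.

For the proof, scale the given point to have norm $1/2$. Take a small ball $\Omega$ around it in an $r$-dimensional affine subspace of $\mathcal V$. We can arrange that the moduli range over disjoint compact subintervals of $(0,\infty)$ and that they determine a point of $\Omega$ in a bi-Lipschitz way. Put $N=\sqrt P$, so that $W'\ge N^4$, and let $X$ be uniform on $N\Omega$.

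We fix $0<\delta\ll\varepsilon\ll1$ and set

$$\omega=N^{1+\delta},\qquad y_0=\delta\log N .$$

The notation $A\lessapprox A'$ means $A\le CN^{C_M\delta}A'$, where $C_M$ depends only on $M$ and $C$ is independent of $N$, $W'$ and $X$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$, uniformly in $W'$ and $X\in N\Omega$. Until the last step, $X$ is fixed.

The receiver first multiplies $Y_n$ by $\chi(n/\widetilde W)$, where $\widetilde W=W'^{3/2}$. We represent the result as $\psi(2L)$ by adding a *second stage* to (2):

$$d\psi=-L^{-1}\phi\,dz+\sqrt Q\,dB,\qquad L\le z\le2L .$$

Here $\phi_n=(1-\chi(n/\widetilde W))\psi_n(L)$, and the noise spectrum on this stage is $\chi(n/\widetilde W)^2-\chi(n/W')$.

On either stage, let $k(t)$ be the function whose Fourier coefficients are the noise spectrum. It is even, and convolution with it, also denoted by $k$, satisfies $0\le k\le1$ as an operator. Poisson summation gives

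$$\|k\|_{L^1}\le C,\qquad \int_{-1/2}^{1/2}|t\,k(t)|\,dt\le C/W' . \tag{5}$$

The integral of $k$ is $1$ on the first stage and $0$ on the second.

## III. The nonlinear spectrum in the presence of noise

### A. The discriminant

Let $T(t,s;\lambda)$ be the transfer matrix of the Zakharov–Shabat system [17]

$$\partial_tT=\begin{pmatrix}-i\lambda&\psi\\ \bar\psi&i\lambda\end{pmatrix}T,\qquad T(s,s)=\mathbb 1 .$$

Write

$$T(t+1,t)=\Delta\,\mathbb 1+\begin{pmatrix}a&b\\c&-a\end{pmatrix}.$$

The discriminant $\Delta(\lambda)$ is independent of $t$ and is conserved by the noiseless equation. For real $\lambda$, the function $a$ is imaginary and $c=\bar b$. Differentiating in $t$ gives

$$a_t=\psi c-\bar\psi b,\qquad b_t=-2i\lambda b-2\psi a,\qquad c_t=2i\lambda c+2\bar\psi a . \tag{6}$$

Let $\nabla$ be the $L^2$ gradient with respect to $(\operatorname{Re}\psi,\operatorname{Im}\psi)$. A dot denotes the bilinear pairing, including integration over $t$. Variation of constants gives

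$$\Delta'(\lambda)=-i\int_0^1a\,dt,\qquad \nabla\Delta=\tfrac12\big(b+c,\ i(c-b)\big). \tag{7}$$

We use the following known facts for $\psi\in L^2$ [18,19].

* The function $\Delta$ is real, entire and of exponential type. The real axis consists of *bands*, on which $\Delta$ runs monotonically between $\pm1$, separated by *gaps*, which may be single points. The zeros $\lambda_n$ of $\Delta'$ are real and simple, one in each gap.
* In the upper half-plane $\Delta=\cos p$, where
$$p(\lambda)=\lambda+\frac1\pi\int\frac{v(\mu)\,d\mu}{\mu-\lambda},\qquad \int v\,d\mu=\frac\pi2\|\psi\|^2 . \tag{8}$$
Here $v=\operatorname{arccosh}|\Delta|$ in the gaps and $v=0$ in the bands.
* In a gap $(\mu_-,\mu_+)$,
$$v(\mu)\ge\sqrt{(\mu-\mu_-)(\mu_+-\mu)} . \tag{9}$$

By (8), $p'\ge1$ in the bands. Hence each band has length at most $\pi$ and contains one zero of $\Delta$, at which $|\Delta'|\ge1$.

For the input waveform the discriminant is explicit. Put $A_q=|X_q|$ and $\theta_q=M^{-1}\sqrt{\lambda^2-A_q^2}$. The transfer matrix of slot $q$ is $e^{-i\theta_q}\Pi_q^++e^{i\theta_q}\Pi_q^-$, where

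$$\Pi_q^\pm=\frac12\Big[\mathbb 1\pm\frac1{M\theta_q}\begin{pmatrix}\lambda&iX_q\\ i\bar X_q&-\lambda\end{pmatrix}\Big].$$

Thus, for $|\lambda|\ge CN$,

$$\Delta(\lambda;X)=\sum_{s\in\{\pm\}^M}c_s\,e^{-i\sum_q s_q\theta_q},\qquad c_s=\tfrac12\operatorname{tr}\big(\Pi_M^{s_M}\cdots\Pi_1^{s_1}\big). \tag{10}$$

The coefficients are analytic in $X_q/\lambda$ and $\bar X_q/\lambda$. For the two constant sign patterns they equal $\frac12+O(N^2/|\lambda|^2)$. All other coefficients are $O(N^2/|\lambda|^2)$.

Write $c_0$ for the all-plus coefficient, and $c_q$ for the coefficient with a single minus sign, in slot $q$. Then

$$|c_q|=\frac{|X_{q+1}-X_q|\,|X_q-X_{q-1}|}{8|\lambda|^2}+O(N^3/|\lambda|^3). \tag{11}$$

### B. Effect of the noise

For a smooth functional $F(\psi)$, Itô's formula is

$$dF=(\dot F+Q\,\mathcal DF)\,dz+\sqrt Q\,\nabla F\cdot dB,\qquad \mathcal DF=\tfrac14\operatorname{tr}(k\nabla^2F). \tag{12}$$

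Here $\dot F$ is the derivative along the noiseless motion. For every functional used below, $\dot F$ extends continuously to $L^2$. Thus (12) passes from smooth data to our data by approximation. A functional is *conserved* if $\dot F=0$ on the first stage.

**Lemma 1.** *If $\sigma\le\sigma_0(\delta,\Omega,\chi)$, there is a stopping time $z_*\le2L$, equal to $2L$ with high probability, such that the following hold for $z\le z_*$.*

*(a) $\|\psi\|^2\le W'$ on the first stage, and $\|\psi\|^2\le\widetilde W$ on the second.*

*(b) $|p(ij\omega;\psi)-p(ij\omega;X)|\le1$ for $j=1,\dots,M$.*

*(c) For each $x\in[2\omega,8\omega]$ there is a periodic function $g$ with $\|g\|_{L^{32}}\lessapprox1$ such that*
$$|T(t,s;\lambda)|\le g(t)g(s)$$
*whenever $s\le t\le s+1$, $|\operatorname{Re}\lambda-x|\le1$ and $|\operatorname{Im}\lambda|\le y_0$.*

*(d) $\|\nabla\Delta(\lambda)/\Delta'(\lambda)\|\le C$ when $2\omega\le\operatorname{Re}\lambda\le8\omega$ and $|\operatorname{Im}\lambda|\ge y_0$.*

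The proof is in the Supplementary Materials. Both that proof and the next lemma use two elementary formulas.

First, the second variation of the transfer matrix gives

$$\mathcal D\Delta=\frac12\int_0^1k(u)F(u)\,du,\qquad F(u)=\int_0^1T_{22}(s+u,s)\,T_{11}(s+1,s+u)\,ds . \tag{13}$$

Second, solve the last two equations of (6) by Fourier series. If $|\operatorname{Re}\lambda|\le9\omega\le R$, the multipliers are $O(1/|n|)$ for $|n|\ge R$. Apply the Hausdorff–Young inequality to $\psi a\in L^{16/9}$, followed by Hölder's inequality. The part of $\nabla\Delta$ at frequencies $|n|\ge R$ then satisfies

$$\|(\nabla\Delta)_{\ge R}\|\le CR^{-15/16}\,\|\psi\|\,\|a\|_{L^{16}} . \tag{14}$$

**Lemma 2.** *Let $\lambda\in[2\omega,8\omega]$ and $z\le z_*$. On the first stage,*

$$d\Delta=\sqrt Q\,\nabla\Delta\cdot dB+Q\big(\tfrac12\Delta+e\big)dz,\qquad |e|\lessapprox N^{-1/2}. \tag{15}$$

*On the second stage, the drift of $\Delta$ and the norm of its noise coefficient are $\lessapprox N^{-1/2}$.*

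*Proof.* In (13) we have $F(0)+F(1)=2\Delta$. By Lemma 1(c),

$$|F'|\le C(|\lambda|+\|\psi\|)\,\|g\|_{L^8}^4 .$$

Since $k$ is even, (5) and Lemma 1(a) give

$$\Big|\mathcal D\Delta-\tfrac12\Delta\int k\Big|\lessapprox W'^{-1/4}.$$

This proves (15). On the second stage, the noise has frequencies $|n|\ge W'$ and $\phi$ has frequencies $|n|\ge\widetilde W$. By (14), the noise coefficient is $\lessapprox W'^{-3/16}$, and $|\phi\cdot\nabla\Delta|\lessapprox W'^{-5/32}$. Both are at most $N^{-1/2}$. ∎

### C. Orthogonality of the spectral fluctuations

The next lemma is the source of the gain. It separates the noise in $\Delta$ into a smooth shift of $\lambda$ and a remainder that averages out over $\lambda$.

Call a functional *tame up to a stopping time* if

$$|F|+\|\nabla F\|+|\mathcal DF|\lessapprox1$$

until that time. By the chain rule, products and averages of tame functionals are tame. So is the reciprocal of a tame functional whose modulus is $\gtrapprox1$.

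**Lemma 3.** *For $z\le\min(z_*,L)$ there is a decomposition*

$$\nabla\Delta(\lambda)=\Delta'(\lambda)h(\lambda)+\mathbf e(\lambda).$$

*The function $h$ is holomorphic in $|\lambda-5\omega|\le\omega$, real for real $\lambda$, and satisfies $\|h\|\lessapprox1$. Moreover, let $z_1\le\min(z_*,L)$ be a stopping time. Let $f(\lambda)$, $4\omega\le\lambda\le6\omega$, be conserved functionals, uniformly tame up to $z_1$. Then*

$$\mathbb E\int_0^{z_1}\Big\|\int f(\lambda)\,\mathbf e(\lambda)\,d\lambda\Big\|^2dz\ \lessapprox\ N . \tag{16}$$

The trivial bound for the left side is about $N^2$.

*Proof.* **Critical points.** Consider the $\lambda_n$ in $[2.5\omega,7.5\omega]$, in increasing order. By Lemma 1(c) and Cauchy's estimates, $\Delta$ and each of its $\lambda$-derivatives are $\lessapprox1$ there. The values $\Delta(\lambda_n)$ alternate in sign and have modulus at least $1$. Therefore

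$$|\lambda_n-\lambda_m|\gtrapprox|n-m|,$$

and each $\lambda_n$ is at distance $\gtrapprox1$ from the zeros of $\Delta$.

Also $v\le C\log N$, so by (9) the gaps in this range have length at most $C\log N$. The entire function $\Delta'(\lambda)/(\lambda-\lambda_n)$ has order one and only real zeros. Its logarithmic modulus is therefore concave on $(\lambda_{n-1},\lambda_{n+1})$. At the two adjacent zeros of $\Delta$, its modulus is at least $1/(C\log N)$. Hence

$$|\Delta''(\lambda_n)|\gtrapprox1 .$$

The first and second variations of $a(t)$ and $\Delta$ are products of transfer matrices. For example, the kernel of $\nabla^2a(t)$ is bounded by $Cg(t)^2g(s)^2g(s')^2$. With (5), this shows that $\Delta$ and its $\lambda$-derivatives are tame. The same holds for $\int a(\lambda)\,\partial_t^{-1}a(\lambda')\,dt$ and its parameter derivatives, where $\partial_t^{-1}$ acts on nonzero Fourier modes. Implicit differentiation of $\Delta'(\lambda_n)=0$ gives $\|\nabla\lambda_n\|+|\mathcal D\lambda_n|\lessapprox1$. Substituting $\lambda=\lambda_n$ therefore preserves tameness.

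**The decomposition.** Let $\chi_1$ be a smooth cutoff equal to $1$ on $[3,7]$ and supported in $[2.5,7.5]$. Write $\nabla\Delta_n$ for $\nabla\Delta(\lambda)$ evaluated at $\lambda_n$, and put

$$\mathbf e(\lambda)=\Delta'(\lambda)\sum_n\frac{\chi_1(\lambda_n/\omega)\,\nabla\Delta_n}{\Delta''(\lambda_n)(\lambda-\lambda_n)},\qquad h=\frac{\nabla\Delta-\mathbf e}{\Delta'} .$$

The poles of $h$ cancel for $3\omega<\operatorname{Re}\lambda<7\omega$.

Take a rectangle with horizontal sides $\operatorname{Im}\lambda=\pm2\omega$. Let its vertical sides pass through zeros of $\Delta$ in $[3\omega,3.5\omega]$ and $[6.5\omega,7\omega]$. On its boundary, $\|\mathbf e/\Delta'\|\lessapprox1$ by the separation bounds above.

We also have $\|\nabla\Delta/\Delta'\|\lessapprox1$ on the boundary. For $|\operatorname{Im}\lambda|\ge y_0$ this is Lemma 1(d). For $|\operatorname{Im}\lambda|\le y_0$, use Lemma 1(c) and $|\Delta'(x+iy)|\ge|\Delta'(x)|\ge1$, which follows from the reality of the zeros of $\Delta'$. The maximum principle now gives $\|h\|\lessapprox1$.

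**An exact identity.** For smooth noiseless solutions, the Lax equation gives

$$a_z=(2\lambda\psi+i\psi_t)c-(2\lambda\bar\psi-i\bar\psi_t)b .$$

Using (6), this becomes the conservation law

$$a_z=\partial_t\Gamma,\qquad \Gamma=4\lambda a+i(\psi c+\bar\psi b).$$

Let the subscripts $n,m$ denote evaluation at $\lambda_n,\lambda_m$. A second use of (6) gives

$$\Gamma_na_m-a_n\Gamma_m=(\lambda_n-\lambda_m)(4a_na_m-b_nc_m-c_nb_m)+\tfrac i2\partial_t(b_nc_m-c_nb_m).$$

By (7), $a_n$ and $a_m$ have zero mean. Consequently

$$\frac{d}{dz}\int a_m\,\partial_t^{-1}a_n\,dt=\int(\Gamma_na_m-a_n\Gamma_m)\,dt .$$

The $\lambda_n$ are conserved, $a_m=-\bar a_m$, and $2\nabla\Delta_n\cdot\nabla\Delta_m=\int(b_nc_m+c_nb_m)\,dt$. Thus, for $n\ne m$,

$$\nabla\Delta_n\cdot\nabla\Delta_m+2\int a_n\bar a_m\,dt=\dot{\mathcal I}_{nm},\qquad \mathcal I_{nm}=-\frac{\int a_m\,\partial_t^{-1}a_n\,dt}{2(\lambda_n-\lambda_m)} . \tag{17}$$

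Both terms on the left are Gram matrices. Their common sign is a consequence of normal dispersion.

**Summation.** We have $\int f\,\mathbf e\,d\lambda=\sum_nd_n\nabla\Delta_n$, where

$$d_n=\frac{\chi_1(\lambda_n/\omega)}{\Delta''(\lambda_n)}\int\frac{f(\lambda)\Delta'(\lambda)}{\lambda-\lambda_n}\,d\lambda .$$

These coefficients are conserved and tame. Indeed, for $|\lambda-\lambda_n|\le1$ the quotient $\Delta'(\lambda)/(\lambda-\lambda_n)$ is an average of $\Delta''$, and the rest of the integral costs only a logarithm. The number of nonzero terms is $\lessapprox N$.

Put $\mathcal I=\sum_{n\ne m}d_n\bar d_m\mathcal I_{nm}$. By (17),

$$\Big\|\sum_nd_n\nabla\Delta_n\Big\|^2\le\sum_n|d_n|^2\big(\|\nabla\Delta_n\|^2+2\|a_n\|^2\big)+\dot{\mathcal I}.$$

The diagonal sum is $\lessapprox N$. Since $(n-m)\mathcal I_{nm}$ is tame, $\mathcal I/N$ is tame. Itô's formula therefore gives

$$\mathbb E\int_0^{z_1}\dot{\mathcal I}\,dz=\mathbb E\Big[\mathcal I(z_1)-\mathcal I(0)-Q\int_0^{z_1}\mathcal D\mathcal I\,dz\Big]\lessapprox N .$$

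This proves (16). ∎

## IV. Mutual information at large power

The receiver forms a small set of candidate inputs in two steps.

### A. Coarse estimate

By (10), for $y=j\omega$,

$$\operatorname{Im}p(iy;X)=\frac1M\sum_q\sqrt{y^2+A_q^2}+O(1).$$

The receiver keeps the inputs compatible with Lemma 1(b). Consider two such inputs, with $u_q=A_q^2/\omega^2$ and $u_q'=A_q'^2/\omega^2$. They satisfy

$$\Big|\sum_q\Big(\sqrt{j^2+u_q}-\sqrt{j^2+u_q'}\Big)\Big|\le C/\omega,\qquad j=1,\dots,M .$$

Taylor expansion gives

$$\det\big[(j^2+u_q)^{-1/2}\big]_{j,q}=(c_M+o(1))\prod_{q<q'}(u_{q'}-u_q),\qquad c_M\ne0 .$$

Each $u_q$ ranges over its own interval, and these intervals are separated by at least $cN^{-2\delta}$. The determinant therefore has constant sign and modulus $\gtrapprox1$. By multilinearity, this remains true when each column is averaged between $u_q$ and $u_q'$. It follows that $|A_q-A_q'|\lessapprox1$.

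Fix a maximal $1$-separated net in $N\Omega$. The receiver has now obtained a list of $\lessapprox1$ net points. With high probability, the list contains the point $X^\circ$ nearest to $X$. A superscript $\circ$ will denote evaluation at $X^\circ$.

### B. Fine estimate

Put $S_0=\sum_q\theta_q$ and $S_q=S_0-2\theta_q$. Define

$$\Lambda=N^{1/2+\varepsilon},\qquad J=\lfloor N^{1/2-2\varepsilon}\rfloor,\qquad e_N=N^{-1/2+\varepsilon},\qquad x_j=5\omega+2j\Lambda .$$

Let $\chi_2$ be smooth, supported in $[-1,1]$, with integral $1$. For $0\le q\le M$ and $1\le j\le J$, the receiver computes

$$\Theta_{qj}=\int f_{qj}(\lambda)\Delta(\lambda)\,d\lambda,\qquad f_{qj}(\lambda)=\frac{\chi_2((\lambda-x_j)/\Lambda)}{\Lambda\,c_q^\circ(x_j)}\,e^{iS_q^\circ(\lambda)} .$$

By (11), $|c_q^\circ|\gtrapprox1$. The local frequency of the filter is $\tau_{qj}=(S_q^\circ)'(x_j)$. It equals $1+o(1)$ for $q=0$ and $1-2/M+o(1)$ otherwise.

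**Value at the input.** The $\lambda$-derivative of $S_q$ differs by at least $cN^{-2\delta}$ from that of every other phase in (10). For patterns with exactly one minus sign this uses the separation of the $A_q$; for other patterns the difference is of order one. Integration by parts removes all terms except the matched one. Since $\|X-X^\circ\|\le1$, we get

$$\big|\Theta_{qj}(X)-e^{i(S_q^\circ-S_q)(x_j)}\big|\lessapprox e_N,\qquad S_q^\circ-S_q=o(1). \tag{18}$$

**Evolution.** Stop the process at $z_*$, or earlier if some $|\Theta_{qj}|$ reaches $1/2$. Write $h_j=h(x_j)$.

On each window, Cauchy's estimate gives $\|h(\lambda)-h_j\|\lessapprox\Lambda/N=e_N$. Also $|(S_q^\circ)''|\le C/N$, so integration by parts gives

$$\Big|\int f_{qj}\Delta'\,d\lambda+i\tau_{qj}\Theta_{qj}\Big|\lessapprox e_N .$$

On the first stage, Lemma 3 therefore yields

$$\nabla\log\Theta_{qj}=-i\tau_{qj}h_j+\rho_{qj},\qquad \Big\|\rho_{qj}-\Theta_{qj}^{-1}\int f_{qj}\,\mathbf e\,d\lambda\Big\|\lessapprox e_N .$$

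For bounded deterministic numbers $u_j$, apply (16) to $f=\Lambda\sum_ju_jf_{qj}/\Theta_{qj}$. This family is conserved and tame, because the windows do not overlap. Since $N/(J\Lambda)^2\le Ce_N^2$, we obtain

$$\mathbb E\int\Big\|\frac1J\sum_ju_j\rho_{qj}\Big\|^2dz\lessapprox e_N^2,\qquad \mathbb E\int\sum_j\|\rho_{qj}\|^2dz\lessapprox N^{-2\varepsilon}. \tag{19}$$

The second estimate follows from the first by averaging over signs $u_j=\pm1$.

By (15) and Itô's formula,

$$d\log\Theta_{qj}=-i\tau_{qj}\sqrt Q\,h_j\cdot dB+Q\big(\tfrac12+\tfrac14\tau_{qj}^2\,h_j\cdot kh_j\big)dz+d\mathcal E_{qj}, \tag{20}$$

where

$$d\mathcal E_{qj}=\sqrt Q\,\rho_{qj}\cdot dB+Q\big(\tfrac i2\tau_{qj}\,h_j\cdot k\rho_{qj}-\tfrac14\rho_{qj}\cdot k\rho_{qj}+e_{qj}\big)dz$$

and $|e_{qj}|\lessapprox N^{-1/2}$. We include in $\mathcal E_{qj}$ the whole change of $\log\Theta_{qj}$ on the second stage. By Lemma 2, the supremum of that change has root mean square $\lessapprox N^{-1/2}$.

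We claim that

$$\mathbb E\sup_{z,j}|\mathcal E_{qj}|\lessapprox N^{-\varepsilon},\qquad \mathbb E\Big|\frac1J\sum_ju_j\mathcal E_{qj}\Big|\lessapprox e_N , \tag{21}$$

with the second expression evaluated at the final stopped time.

The first bound follows from Doob's inequality and the second estimate in (19). For the second bound, the martingale term is controlled by the first estimate in (19). The quadratic term contributes $\lessapprox N^{-2\varepsilon}/J\le CN^{-1/2}$. For the cross term, write

$$h_j=\frac1{2\pi i}\oint_{|\mu-5\omega|=\omega}\frac{h(\mu)\,d\mu}{\mu-x_j}$$

and apply (19) with the bounded weights $u_j\tau_{qj}\,\omega/(\mu-x_j)$. This proves (21).

In (20) the first term is imaginary, and the second is real and nonnegative. By (18) and (21), with high probability no $|\Theta_{qj}|$ reaches $1/2$. The process then continues to $2L$.

**Removing the shift.** Let $\arg\Theta_{qj}$ be the continuous branch that starts near zero, and set

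$$\Xi_q=\frac1J\sum_j\Big(\arg\Theta_{qj}-\frac{\tau_{qj}}{\tau_{0j}}\arg\Theta_{0j}\Big),\qquad 1\le q\le M .$$

The terms containing $h_j\cdot dB$ cancel. By (18), (21) and Markov's inequality, with high probability

$$|\Xi_q(2L)-\xi_q(X)|\le N^{-1/2+2\varepsilon}\quad\text{for all }q, \tag{22}$$

where

$$\xi_q(X)=\frac1J\sum_j\Big[(S_q^\circ-S_q)-\frac{\tau_{qj}}{\tau_{0j}}(S_0^\circ-S_0)\Big](x_j).$$

The receiver must also choose the branches. Let $\zeta_j=\sqrt Q\int h_j\cdot dB$, integrated over the stopped first stage. Cauchy's formula gives

$$\mathbb E|\zeta_1|\lessapprox1,\qquad \mathbb E\max_j|\zeta_j-\zeta_1|\lessapprox J\Lambda/\omega\le N^{-\varepsilon}.$$

Let $n_*$ be the integer nearest to $\zeta_1$. With high probability, $|n_*|\le N^\varepsilon$ and every final argument lies within $1$ of $-\tau_{qj}n_*$. This one integer thus determines all the branches. The receiver tries each of its $O(N^\varepsilon)$ possible values.

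### C. Counting the candidates

Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto vectors with zero sum. From the formula for $\theta_q$,

$$d\xi=-\frac2{5M\omega}\big[\Pi\operatorname{diag}(A_q)+o(N)\big]\,dA .$$

The kernel of $\Pi$ is one-dimensional, and $X\mapsto A$ is bi-Lipschitz on $N\Omega$. Hence the differential of $\xi$ on $N\Omega$ has at least $r-1$ singular values of size $\ge cN^{-\delta}$. In the unit ball around $X^\circ$, the map $\xi$ is affine up to an error $O(1/N)$.

For given $X^\circ$ and $n_*$, the inputs in this ball that satisfy (22) therefore have volume at most $CN^{(-1/2+3\varepsilon)(r-1)}$. Taking the union over both lists, the receiver obtains a set $\mathcal A(Y)$ with

$$\operatorname{vol}\mathcal A(Y)\le N^{-(r-1)/2+C_M\varepsilon},\qquad \mathbb P\{X\in\mathcal A(Y)\}=1-o(1).$$

If $X$ and $Y$ were independent, the same event would have probability at most $CN^{-r-(r-1)/2+C_M\varepsilon}$. The data-processing inequality for this event gives

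$$I(X;Y)\ge(1-o(1))\Big(r+\frac{r-1}2-C_M\varepsilon\Big)\log N-O(1).$$

Substituting $N=\sqrt P$ and renaming $\varepsilon$ proves (4). ∎

## V. Conclusion

In the periodic normal-dispersion NLSE channel, at a fixed small noise level, rectangular pulses can carry more information than Shannon's formula allows for the same number of symbols. For amplitude modulation and offset quadrature modulation, the proved ratio of pre-logs approaches $3/2$ for long frames and small noise. The bound does not deteriorate as the noise bandwidth tends to infinity.

There is no conflict with the upper bound of [8], since the receiver uses light far outside the nominal signal band. There is none with the correction found in [4], which concerns weak nonlinearity and band-limited input.

The proof uses the sharp pulse edges and the sign of the dispersion. It does not establish a gain for fixed-band inputs, for anomalous dispersion, or per unit time on an aperiodic line. We have not proved a matching upper bound, and we have not estimated the power at which the gain begins.

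## Supplementary Materials: proof of Lemma 1

Constants here may depend on $\delta,\Omega,\chi$, but not on $\sigma,L,N,W'$ or on the small number $\kappa$ chosen below. Write $\lambda=x+iy$ with $y>0$, and put $\ell=\operatorname{Im}p-y$. By (8), $\ell$ is nonnegative and harmonic, and $|p'-1|\le\ell/y$. The first step adapts standard tools from the theory of reflectionless potentials [20].

### 1. Floquet solutions

For a solution $\Phi$ of the Zakharov–Shabat system, the flux $E=|\Phi_1|^2-|\Phi_2|^2$ satisfies $E_t=2y|\Phi|^2$. The growing Floquet solution, with multiplier $e^{-ip}$, has $E>0$, and the decaying one has $E<0$. Their directions are therefore $(1,w_+)$ and $(w_-,1)$, with $|w_\pm|<1$. Integrating $\partial_t\log|E|$ over a period gives

$$\int_0^1\frac{|w_\pm|^2}{1-|w_\pm|^2}\,dt=\frac{\ell}{2y}. \tag{S1}$$

Diagonalizing $T(t+1,t)$ gives

$$(a,b,c)=\frac{-i\sin p}{1-w_+w_-}\,\big(1+w_+w_-,\ -2w_-,\ 2w_+\big). \tag{S2}$$

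For real $\vartheta$, define

$$R_\vartheta=\frac{i}{\sin p}\Big[a+\frac{e^{i\vartheta}c-e^{-i\vartheta}b}2\Big].$$

By (S2),

$$\frac1{R_\vartheta}=\frac12\Big[\frac{1-e^{i\vartheta}w_+}{1+e^{i\vartheta}w_+}+\frac{1-e^{-i\vartheta}w_-}{1+e^{-i\vartheta}w_-}\Big].$$

Thus $\operatorname{Re}R_\vartheta>0$ in the upper half-plane, and $R_\vartheta$ is real in the bands. Its argument is a bounded harmonic function whose boundary values vanish almost everywhere on the bands. The Poisson formula gives

$$|\partial_\lambda\log R_\vartheta|\le\frac12\int_{\rm gaps}\frac{d\mu}{|\mu-\lambda|^2}\le\frac\pi{2y}. \tag{S3}$$

Put $G(t;\lambda)=\max_\vartheta\max(|R_\vartheta|,|R_\vartheta|^{-1})$. Then $(1+|w_\pm|)/(1-|w_\pm|)\le2G$. Also, $G\le2$ when both $|w_\pm|\le1/10$. By (S1),

$$|\{t:G>2\}|\le100\,\ell/y . \tag{S4}$$

Decompose a vector into the two Floquet directions. The projections have norm at most $CG$, and $|E|\le|\Phi|^2\le2G|E|$ for either solution. With $E$ the flux of the growing solution, we obtain

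$$|T(t,s)|\le C\,G(t)G(s)\sqrt{E(t)/E(s)},\qquad t\ge s . \tag{S5}$$

Over one period, $\sqrt E$ grows by the factor $e^{\operatorname{Im}p}$. This factor is comparable to $|\Delta|$ and to $|\sin p|$ when $y\ge1$.

### 2. A set of good fields

Fix an integer $n_0\ge\max(M,3/\delta)$. Let $\mathcal Z$ consist of the points

* $x+i2^jy_0$, with integer $x\in[\omega,9\omega]$ and $j\ge0$;
* $ij\omega$, with $1\le j\le n_0$.

Call $\psi$ *good* if $|p(\lambda;\psi)-p(\lambda;X)|\le\kappa$ on $\mathcal Z$. Let $z_*$ be the first time that one of these bounds, or a bound in (a), is reached, capped at $2L$. By (8), only finitely many of these constraints matter on a bounded subset of $L^2$. Statements (a) and (b) hold up to $z_*$ by definition.

For the input, (8) and (10) give $\int v_X\le CN^2$, and $v_X(\mu)\le CN/|\mu|$ for $|\mu|\ge CN$. Splitting the Poisson integral at $|\mu|=\omega/2$, we find that every good field satisfies, on $\mathcal Z$,

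$$\frac\ell y\le\frac{CN^2}{|\lambda|^2}+\frac Cy\le C\big(|\lambda|^{-\delta}+y^{-1}\big)=o(1). \tag{S6}$$

### 3. The gaps of a good field are sparse

For $\lambda=x+iy\in\mathcal Z$ with $x\ge\omega$, put

$$\varphi(\mu)=\frac{y}{|\mu-\lambda|^2}\prod_{j=1}^{n_0}\frac{\mu^2}{\mu^2+j^2\omega^2}.$$

Splitting at $|\mu|=N^{1+\delta/2}$ shows that $\int\varphi\,v_X=o(1)$. As a rational function, $\varphi$ has simple poles at $\lambda$, at the points $ij\omega$, and at their conjugates. All its residues are bounded. Partial fractions and (8) then show that $\int\varphi\,v\le C\kappa$ for a good field and large $N$.

Let $U=[x-y,x+y]\cap\{|\mu|\ge\omega/2\}$. On $U$ we have $\varphi\ge c/y$, so $\int_Uv\le C\kappa y$.

By (7) and (S2), $\operatorname{Re}p'$ is a positive harmonic function. It dominates the Poisson integral of its boundary values on the bands, and each band has mass $\pi$. Since $|p'(\lambda)|\le2$, at most $Cy$ gaps meet $U$.

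By (9), a piece of a gap of length $l$ contributes at least $\pi l^2/8$ to $\int v$. Cauchy–Schwarz now gives

$$|U\cap{\rm gaps}|\le C\sqrt\kappa\,y .$$

Summing over dyadic radii, and treating $|\mu|<\omega/2$ separately, we obtain

$$\int_{\rm gaps}\frac{d\mu}{|\mu-\lambda|^2}\le\frac{C\sqrt\kappa}{y}+\frac{C\omega}{|\lambda|^2}$$

for integer $x\in[\omega,9\omega]$ and all $y\ge y_0$. Integrating (S3) vertically gives

$$G(t;x+iy)\le C\,2^{j\nu}\,G(t;x+i2^jy),\qquad \nu=C\sqrt\kappa . \tag{S7}$$

### 4. Integral bounds

Fix $\kappa<1$ so small that $32\nu\le\delta/4$. Put $m(\lambda)=y^{-1}+|\lambda|^{-\delta/2}$. Equations (S4), (S6) and (S7) imply

$$|\{t:G(t;\lambda)>2C\,2^{j\nu}\}|\le C\,2^{-j\delta/2}\,m(\lambda).$$

Summing over $j$, and using (S4) for the lowest level, gives $\int_{G>2}G^{32}\,dt\le Cm(\lambda)$. By (S2), $|\nabla\Delta/\Delta|\le CG(|w_+|+|w_-|)$. Together with (S1), this proves

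$$\|G\|_{L^{32}}\le C,\qquad \|\nabla\Delta/\Delta\|^2\le Cm(\lambda) \tag{S8}$$

at the points of $\mathcal Z$ with $x\ge\omega$.

By (S3) and Harnack's inequality, $G$ and $\ell/y$ change by bounded factors over bounded hyperbolic distances. The first bound in (S8) therefore extends to the points $ij\omega$. It also extends, together with $\ell/y=o(1)$, to all $x\in[\omega,9\omega]$ and $y\ge y_0$. At the points $ij\omega$, the second bound follows from

$$\int G^2|w_\pm|^2dt\le\|G\|_{L^4}^2\,(\ell/y)^{1/2}\le C|\lambda|^{-\delta/2}.$$

### 5. The field remains good

Apply (12) to $\log\Delta(\lambda)$ for $\lambda\in\mathcal Z$, up to time $z_*$. By (13), (S5) and (S8), $|\mathcal D\log\Delta|\le C$. The accumulated Itô drift is therefore at most $C\sigma$. By (14) and $|a|\le CG|\Delta|$, the second-stage filter contributes at most $CW'^{-5/32}$. The martingale part has quadratic variation at most $C\sigma m(\lambda)$.

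Since $2\Delta=e^{-ip}(1+e^{2ip})$, the changes of $\log\Delta$ and of $-ip$ differ by $O(N^{-2\delta})$. Take $C\sigma\le\kappa/4$. The exponential martingale inequality bounds the probability of reaching the constraint at $\lambda$ by

$$4\exp\Big[-\frac{c\kappa^2}{\sigma\,m(\lambda)}\Big].$$

At height $2^jy_0$ we have $1/m\ge(1+j)y_0/2$ for large $N$. At the points $ij\omega$ we have $1/m\ge y_0/2$. The sum over $\mathcal Z$ is therefore at most

$$C\omega\sum_{j\ge0}N^{-c\kappa^2\delta(1+j)/\sigma}.$$

This tends to zero if $\sigma$ is below a constant depending on $\delta,\Omega,\chi$.

It remains to check the bounds in (a). On the first stage, $\|\psi\|^2$ is the sum of three terms: its initial value, which is at most $N^2$; a drift of at most $\sigma(4W'+1)$; and a martingale whose stopped variance is $O(W')$. For $\sigma\le1/10$, it stays below $W'$ with high probability. On the second stage, $\|\psi\|$ is at most $\|\psi(L)\|$ plus the norm of the added noise. The same estimate, applied to this noise, keeps $\|\psi\|^2$ below $\widetilde W$. Hence $z_*=2L$ with high probability.

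### 6. Statements (c) and (d)

Statement (d) follows from (S2), (S8), $\Delta'=-p'\sin p$ and $|p'-1|=o(1)$. The lower half-plane is covered by complex conjugation.

At height $y_0$ we have $\operatorname{Im}p\le2y_0$. Thus (S5) gives $|T(t,s)|\le CN^{2\delta}G(t)G(s)$ for $s\le t\le s+1$.

To descend to the real axis, apply the flux identity to the first column and the first row of $T$. For $y\ge0$, it gives

$$|T_{11}|^2\ge1+\max(|T_{12}|^2,|T_{21}|^2).$$

Since $\det T=1$, we also have $|T_{22}|\le|T_{11}|$, where $T_{22}(\lambda)=\overline{T_{11}(\bar\lambda)}$. So $T_{11}$ is of exponential type, is bounded on the real axis, has no zeros in the upper half-plane, and satisfies $|T_{11}(\bar\lambda)|\le|T_{11}(\lambda)|$ there. Such a function belongs to the Pólya class: $|T_{11}(x+iy)|$ is nondecreasing in $y\ge0$ [21].

Consequently $|T(x+iy)|\le2|T(x+iy_0)|$ for $|y|\le y_0$. This proves (c) with $g=CN^\delta G(\,\cdot\,;x+iy_0)$. ∎
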